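# EXPTIME-Completeness of the Initialization Problem for Idealized VSIDS based SAT Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the complexity of the *initialization problem* of Duan et al. (2020): choose the initial variable order and polarities that minimize the running time of a clause-learning SAT solver. We study an idealized solver with first-UIP learning, phase saving, and exact-arithmetic VSIDS with any fixed rational decay factor in $(1/2,1)$. It has no clause deletion, clause minimization or pre-processing, and it first restarts within a constant number of conflicts. Running time is counted in conflicts. For such a solver the problem is EXPTIME-complete. It remains EXPTIME-hard to approximate within a factor $2^{cN}$, where $N$ is the number of variables and $c>0$ is a constant. With no complexity assumption, every deterministic polynomial-time initializer causes $2^{cN}$ conflicts on some formulas for which polynomially many suffice. We also give formulas with quadratic-size tree-like refutations that are exponentially hard from every initialization. The proofs combine two constructions. One makes the solver simulate a Turing machine, with learned clauses as memory. The other lets a formula overwrite the initialization it is given.

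## 1. Introduction

Conflict-driven clause-learning (CDCL) solvers (Marques-Silva & Sakallah, 1999; Moskewicz et al., 2001) are the standard tool for Boolean satisfiability (SAT). Their branching heuristics adapt during the search, but they must start somewhere, and the starting point can change the running time considerably. A growing body of work therefore computes a starting point from the input formula, often by machine learning.

**The Initialization Problem.** Duan et al. (2020) stated this task as an optimization problem: among all initial variable orders and polarities, find those under which the solver finishes soonest. They proposed a pre-processor based on Bayesian moment matching (BMM), and hypothesized that its output is useful even on unsatisfiable formulas. Their formulation raises two questions. How close to the optimum can an efficient initializer be guaranteed to come? How good is the optimum itself?

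For satisfiable formulas the optimum is easy to describe. With phase saving, a satisfying assignment used as the initial polarity gives a run with no conflicts. For unsatisfiable formulas the optimum depends on the solver's dynamics over a possibly exponential run. We show that this makes the problem provably intractable, which is not known for SAT itself.

**Programming the Solver through its Input.** A learned clause is implied by the formula, so it adds no logical information. However, *whether it has been learned* is a bit that unit propagation can read. We use these bits as an exponentially large memory, and use the branching heuristic to run a program on it. The resulting formula has a trivial refutation, which a clever initialization could find at once. A second construction prevents this. It contains several copies of the formula, and the solver cannot reach all of them without resetting the order and polarities in some.

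### 1.1. Contributions

All results concern the idealized solver of Section 2. All but the third also assume an early first restart.

1. **Complexity of Initialization.** The initialization problem is EXPTIME-complete, and EXPTIME-hard to approximate within $2^{cN}$. On unsatisfiable formulas every initialization is within $2^{O(N)}$ of optimal, so the exponent is tight up to a constant. (Theorem 1)

2. **Unconditional Lower Bounds.** Every deterministic polynomial-time initializer causes exponentially many conflicts on some formulas whose optimum is polynomial. Even time $2^{cN}$ does not suffice to guarantee ratio $2^{cN}$. (Theorem 2)

3. **CDCL Simulates Turing Machines.** The simulation works for every propagation order and restart policy. Predicting the number of conflicts from the default initialization is therefore EXPTIME-complete. (Section 3)

4. **Formulas That Override Their Initialization.** A general transformation forces a prescribed order and polarity on the solver (Section 4). It yields formulas that have short tree-like refutations and need exponentially many conflicts from *every* initialization. (Theorem 1(c))

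## 2. CDCL Solvers and Their Initialization

In this section, we fix the solver model and state the main results.

**Problem Setup.** A *state* consists of an activity $\mathrm{act}(x)\in[0,1/(1-\delta)]$ and a saved phase for each variable $x$, together with a fixed tie-breaking order. The decay factor $\delta\in(1/2,1)$ is a rational constant, for example the usual $0.95$. We say that $x$ *precedes* $y$ if $x$ has higher activity, or has equal activity and wins the tie-break. A *run* starts from a state, with an empty trail and no learned clauses, and obeys the following rules.

- *Propagation.* Unit clauses are propagated, in any order, until a falsified clause is found (a conflict) or no clause is unit or falsified. A conflict at level 0 ends the run.
- *Decision.* When propagation ends without conflict, the first unassigned variable receives its saved phase. Every assignment updates the saved phase.
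- *Learning.* Start from the falsified clause. While it has at least two literals of the current level, resolve it with the reason of its most recently assigned literal. The result, the first-UIP clause, is kept forever. The solver backjumps to the second-highest level in this clause (level 0 for a unit) and propagates it.
- *VSIDS.* A conflict *bumps* the variables of the falsified clause and of all reasons resolved with it. All activities are multiplied by $\delta$, and bumped variables then gain 1.
- *Restarts.* All levels above 0 may be undone at any moment, at most once before the first conflict and at most once between consecutive conflicts.

We keep level-0 literals in learned clauses. They are permanently false, so dropping them would not change the possible runs. As usual, every learned clause is new, so a run on $N$ variables has at most $3^N+1$ conflicts.

A *solver* fixes the propagation order and the restarts by deterministic rules, computable in time polynomial in the lengths of the formula and of the run so far. It *restarts early* if, for some constant $r\ge1$, every run with more than $r$ conflicts has a restart between conflicts $1$ and $r+1$. Fixed-interval, Luby and geometric schedules all qualify.

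An *initialization* $I$ is a state whose activities are $N$-bit numbers in $[0,1]$. It can express any order and any polarities. We write $\mathrm{cost}(\phi,I)$ for the number of conflicts on $\phi$ from $I$, and set $\mathrm{opt}(\phi)=\min_I\mathrm{cost}(\phi,I)$.

After $t$ conflicts, $\mathrm{act}(x)$ equals $\delta^t$ times its initial value, plus $\delta^{t-i}$ for each conflict $i$ that bumped $x$. Two facts follow.

- **(O1)** If $x$ precedes $y$, it still does after any conflict that bumps $x$ or does not bump $y$.
- **(O2)** In a run from an initialization, suppose that every conflict that bumped $y$ also bumped $x$, and that some conflict bumped $x$ but not $y$. Then $x$ precedes $y$.

**Complexity Analysis.** In the next two theorems, the solver is any solver that restarts early, and $c>0$ depends only on $\delta$ and $r$. All formulas that we construct for them are unsatisfiable, have length at most $N^3$, and have tree-like resolution refutations with $O(N^2)$ clauses.

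**Theorem 1.**

*(a) Given $\phi$ and a number $B$ in binary, deciding whether $\mathrm{opt}(\phi)\le B$ is EXPTIME-complete.*

*(b) Finding $I$ with $\mathrm{cost}(\phi,I)\le 2^{cN}\mathrm{opt}(\phi)$ is EXPTIME-hard.*

*(c) There is an infinite, polynomial-time constructible family of such formulas with $\mathrm{opt}(\phi)\ge 2^{cN}$.*

**Theorem 2.** *Let $\mathcal A$ be a deterministic algorithm that maps formulas to initializations.*

*(a) If $\mathcal A$ runs in polynomial time, there is an infinite family of formulas with $\mathrm{opt}(\phi)\le N^{O(1)}$ and $\mathrm{cost}(\phi,\mathcal A(\phi))\ge 2^{cN}$. The polynomial depends on $\mathcal A$.*

*(b) If $\mathcal A$ runs in time $O(2^{cN})$ on formulas of length at most $N^3$, then $\mathrm{cost}(\phi,\mathcal A(\phi))>2^{cN}\mathrm{opt}(\phi)$ for infinitely many such formulas.*

We derive both theorems in Section 5 from the constructions of Sections 3 and 4.

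## 3. CDCL for General Computation

We illustrate the memory mechanism with a toy instance of five clauses, where $\pm$ ranges over both signs:

$$\neg t\vee\pm y_1\vee d_1,\qquad \neg t\vee\pm y_2\vee d_2,\qquad \neg t\vee\neg d_1\vee\neg d_2 .$$

These clauses imply $\neg t$, but unit propagation does not derive it. Suppose that $y_1=T$ and $y_2=F$ are on the trail and the solver decides $t=T$. It then learns $\neg t\vee\neg y_1\vee y_2$. From then on, assigning $(y_1,y_2)$ propagates $\neg t$ exactly when the values are $(T,F)$. The solver has stored one bit at that address.

In general, let $G$ be a set of literals and $Y$ a set of at least two variables. Write $\neg G$ for the disjunction of the negated literals of $G$. The gadget $\mathrm{Fail}(G;Y)$ has its own auxiliary variables $d_y$ and the clauses

$$\neg G\vee\pm y\vee d_y\quad(y\in Y),\qquad\qquad \neg G\vee\bigvee_{y\in Y}\neg d_y .$$

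**Programs.** A *program* is a fan-in-two circuit $P$ that maps a bit $b$ and an index $i\in\{0,\dots,2^n-1\}$ to an *instruction* $(s,\alpha_0,\alpha_1)$. Here $s\in\{0,1,2\}$ and $\alpha_0,\alpha_1\in\{0,1\}^q$ with $q\ge2$. The size $|P|$ counts inputs, outputs and gates.

The execution $P_b$ starts with two empty sets $M_0,M_1\subseteq\{0,1\}^q$ and takes the instructions in order. If $\alpha_0\in M_0$ or $\alpha_1\in M_1$, the instruction does nothing. Otherwise it adds $\alpha_s$ to $M_s$ if $s\in\{0,1\}$, and it *halts* if $s=2$. An execution that runs through all $2^n$ instructions without this happening does not halt.

Fix a one-tape universal Turing machine $U$ that simulates $t$ steps of any machine in $O(t^3)$ steps, for $t$ at least the input length. Assume that it never moves left of cell 0. Assume also that, on halting with output $y\in\{0,1\}$, it leaves a tableau symbol $\sigma_y$ in cell 0 forever. Call $(x,\ell)$ *valid* if $|x|$ and the running time of $U$ on $x$ are both below $2^{\ell-1}$, and write $y(x)$ for the output.

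**Lemma 1.** *For a suitable constant $n_0$, given $x$, $\ell$ and $n\ge\max(|x|^2,8\ell,n_0)$, one can build in time $n^{O(1)}$ a program $P$ of size $O(n)$ with the following property. If $(x,\ell)$ is valid, then $P_b$ halts within $O(4^\ell)$ instructions when $b=y(x)$, and does not halt otherwise.*

*Proof.* Consider the $2^\ell\times2^\ell$ computation tableau of $U$ on $x$, with column indices taken modulo $2^\ell$. Each entry after row 0 is a fixed function $f$ of three entries in the previous row. Addresses are triples (row, column, tag), with tags from a constant-size set. We reserve an address $\bot$ that is never written. A single instruction can express "add $\alpha$ to $M_s$ unless $\beta\in M_{1-s}$".

Process the cells $(i,j)$ row by row. For $i=0$, add $(0,j,\sigma)$ to $M_0$ unless $\bot\in M_1$, where $\sigma$ is the initial symbol of cell $j$. For $i>0$, do the following for each triple of symbols $\gamma=(\gamma_{-1},\gamma_0,\gamma_1)$:

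1. For $e=-1,0,1$, add $(i,j,\gamma)$ to $M_1$ unless $(i-1,j+e,\gamma_e)\in M_0$.
2. Add $(i,j,f(\gamma))$ to $M_0$ unless $(i,j,\gamma)\in M_1$.

By induction, $(i,j,\sigma)$ enters $M_0$ exactly when cell $(i,j)$ holds $\sigma$. Pad each cell's instructions to the same constant power of two by repeating the last one.

All remaining instructions are $(2,(2^\ell-1,0,\sigma_{1-b}),\bot)$, which halts exactly when $b=y(x)$. To compute an instruction, the circuit splits the index into bit fields, tests fields for zero, adds $\pm1$, and looks up a symbol of $x$. This takes $O(n+|x|^2)$ gates. ∎

**The Clock.** Since $\delta>1/2$, we can fix $R$ such that $2R+2$ is a power of two and

$$\delta^{R+1}<1-\delta,\qquad 1+2\delta^{R+1}<\delta+\delta^2+\dots+\delta^{2R+1}.\tag{1}$$

For $\delta=0.95$ one can take $R=63$. Let $L=n+\log_2(2R+2)$. The *control variables* are $X=\{b,b',z_1,\dots,z_L\}$.

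A *tick* is a number $\tau<2^L$ with binary digits $\tau_1\dots\tau_L$, most significant first. It is represented by the Gray code $z_i=\tau_{i-1}\oplus\tau_i$, where $\tau_0=0$. Instruction $i$ occupies the ticks $(2R+2)i+\mu$ for $0\le\mu\le2R+1$. The tick with $\mu=R$ is its *priming* tick, the tick with $\mu=2R+1$ is its *work* tick, and the others are *idle*.

A circuit of size $O(|P|)$ computes the following output gates from $b$ and $z$:

- $\mathit{idle}$ and $\mathit{work}$, which are true at idle and work ticks respectively;
- $\mathit{prime}_s$ for $s=0,1,2$, which is true at the priming tick of an instruction of type $s$;
- the bits $o_{s,k}$ of the addresses $\alpha_s$ of the current instruction.

**The Formula.** The formula $F_P$ has the control variables, a variable for each gate, variables $t_0,t_1,t_2,v,w$, and address registers $A_s=\{A_{s,1},\dots,A_{s,q}\}$ for $s=0,1$. Its clauses are as follows.

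- **(F1)** $b\vee b'$ and $\neg b\vee\neg b'$.
- **(F2)** For each gate $g$ and each assignment to its inputs *and to $z_L$*, the clause stating that this assignment implies the correct value of $g$.
- **(F3)** $\mathrm{Fail}(\{\mathit{idle}\};X)$.
- **(F4)** For $s=0,1,2$: the clause $\neg\mathit{prime}_s\vee t_s$ and $\mathrm{Fail}(\{\mathit{prime}_s,t_s\};X)$.
- **(F5)** For $s=0,1$: the clauses of $\mathit{work}\to(A_{s,k}\leftrightarrow o_{s,k})$ for all $k$, together with $\mathrm{Fail}(\{\mathit{work},\neg t_s\};X)$ and $\mathrm{Fail}(\{t_s\};A_s)$.
- **(F6)** The clause $\neg\mathit{work}\vee v$, and the six jointly unsatisfiable clauses $v\vee\pm w$ and $\neg v\vee\pm t_2\vee\pm w$.

A state is *0-ready* if its order begins $b,b',z_1,\dots,z_L$ and all control variables have saved phase false. It is *1-ready* if the same holds with $b$ and $b'$ exchanged. From a $\beta$-ready state, the first decision and (F1) set $b=\beta$.

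**Theorem 3.** *Consider any run on $F_P$ from a $\beta$-ready state. If $P_\beta$ halts at its $h$-th instruction, with $h<2^n$, the run has at most $(2R+4)h$ conflicts. If $P_\beta$ does not halt, the run has at least $2^n$ conflicts.*

The proof is in Supplement A. Briefly, phase saving makes the solver visit the ticks in order. The priming tick raises the activity of $t_s$. At the work tick, a memory hit causes a conflict by propagation alone. Without a hit, the solver branches on $t_s$, which either writes to memory or exposes the contradiction in (F6).

**Corollary 1.** *Let $I_0$ be the default initialization: zero activities, index order and false polarities. For every solver, with or without restarts, deciding whether $\mathrm{cost}(\phi,I_0)\le B$ for binary $B$ is EXPTIME-complete.*

*Proof.* The run can be simulated in exponential time. Conversely, every EXPTIME language reduces to computing $y(x)$ for valid $(x,\ell)$, with $\ell$ in unary. Take $P$ from Lemma 1 and number the variables of $F_P$ so that $I_0$ is 1-ready. The cost is $O(4^\ell)<2^n$ if $y(x)=1$, and at least $2^n$ otherwise. ∎

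## 4. Initialization as a Formula Component

Theorem 3 needs a particular starting state. In this section, we build that state into the formula.

Let $F$ be any unsatisfiable formula without an empty clause. Let $B_1,\dots,B_p$ be disjoint nonempty sets of its variables, and put $S_i=B_1\cup\dots\cup B_i$. A state of $F$ is *ready* if each $S_i$ precedes all other variables and all of $S_p$ has saved phase false. (Other phases can be prescribed by negating variables.) The *signature* $\pi$ of the state is the order it induces inside each $B_i$.

Let $T^-(\pi)$ and $T^+(\pi)$ be the least and greatest numbers of conflicts over all runs on $F$ from ready states with signature $\pi$.

**Construction.** Put $J=4r+1$. Take $2J$ copies $F^j$ of $F$ on disjoint variables, and one extra variable $u_j$ for each copy. Let $m$ be the least integer with $2^{m-1}\ge J+2Jp$, and add $m$ new *key* variables.

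A *leaf* is an assignment $\kappa$ to the keys, and $\mathrm{guard}(\kappa)$ is the clause on all keys that only $\kappa$ falsifies. Group the leaves into complementary pairs, and give each leaf an unsatisfiable formula $F_\kappa$ as follows.

- **Run leaves.** The members of $J$ pairs are named $\kappa_1,\dots,\kappa_{2J}$, and $F_{\kappa_j}=F^j$.
- **Reset leaves.** For each copy $j$ and each $i\le p$, both members of one further pair are *$(j,i)$-reset leaves*. Their formula consists of the units $\neg x$ for $x\in S_i^j$ and the two clauses $\pm u_j\vee\bigvee_{x\in S_i^j}x$.
- **Other leaves.** Their formula is the empty clause.

Define

$$\Phi=\bigwedge_\kappa\ \bigwedge_{C\in F_\kappa}\big(\mathrm{guard}(\kappa)\vee C\big).$$

This formula is unsatisfiable, has $O(p)$ leaves, and has only a constant factor more variables than $F$.

**Theorem 4.** *Let the solver restart early, with constant $r$.*

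*(a) For every signature $\pi$, $\ \mathrm{opt}(\Phi)\le 2J\,T^+(\pi)+O(p^2)$.*

*(b) From any initialization $I$ of $\Phi$ one can compute, in polynomial time, a list of $4r+1$ signatures. At least $2r+1$ of its entries $\pi$ satisfy $\mathrm{cost}(\Phi,I)\ge T^-(\pi)$.*

The proof is in Supplement B. Briefly, whichever key comes first keeps its value until its half of the leaves is exhausted. That half contains a reset leaf of every kind, and the other half contains $J$ run leaves. Before the first restart, at most $2r$ copies can take part in conflicts. The remaining copies in the second half are reset before the solver reaches them.

## 5. Hardness Results

Given $x,\ell,n$ as in Lemma 1, apply Section 4 to $F_P$ with $B_1=\{b,b'\}$ and $B_{i+1}=\{z_i\}$ for $i\le L$. Call the result $\Phi(x,\ell,n)$. There are two signatures, corresponding to 0-ready and 1-ready states. Let $\mathrm{guess}(I)\in\{0,1\}$ be the majority entry of the list in Theorem 4(b).

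The formula is built in time $n^{O(1)}$, whether or not $(x,\ell)$ is valid. It has $n\le N\le Cn$ variables, for a constant $C=C(\delta,r)$, and $O(n^2\log n)$ literal occurrences. Each of its $O(n)$ guards has a tree-like derivation of size $O(n)$, using (F6) for the run leaves. Hence it has a tree-like refutation of size $O(N^2)$.

Now let $(x,\ell)$ be valid, and enlarge $C$ and $n_0$ if necessary. Lemma 1 and Theorems 3 and 4 give

$$\mathrm{opt}(\Phi)\le C(n^2+4^\ell)<2^{n/2},\tag{2}$$

$$\mathrm{guess}(I)\ne y(x)\ \Longrightarrow\ \mathrm{cost}(\Phi,I)\ge2^n.\tag{3}$$

For (3), note that $2r+1$ wrong entries must include one of the $2r+1$ entries promised by Theorem 4(b). Set $c=1/(40C)$, so that $2^{cN}\le2^{n/40}$.

### 5.1. Proof of Theorem 1

There are $2^{O(N^2)}$ initializations, and each run can be simulated exactly in exponential time. So the optimum, and an initialization attaining it, can be computed in exponential time.

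For (b), an initialization within $2^{cN}$ of optimal costs less than $2^n$ by (2). By (3), its guess equals $y(x)$, which is EXPTIME-hard to compute.

For (a), hard-wire the input $b$ of $P$ to 1 before building the formula. If $y(x)=1$, then (2) holds. If $y(x)=0$, the program halts under neither signature, so $\mathrm{opt}\ge2^n$ by Theorems 3 and 4(b).

For (c), use the same hard-wired formula with a fixed valid $(x,\ell)$ such that $y(x)=0$, and let $n$ grow. ∎

### 5.2. Proof of Theorem 2

Define a machine $D$ as follows. On input $(e,\ell,n)$, written in binary, it forms the string $x$ that tells $U$ to run machine $e$ on $(e,\ell,n)$. It builds $\Phi=\Phi(x,\ell,n)$ and outputs $1-\mathrm{guess}(\mathcal A(\Phi))$.

Let $e$ be the code of $D$ and let $\ell\le n/8$. Then $|x|=O(\log n)$, so Lemma 1 applies for large $n$. Whenever $(x,\ell)$ is valid, $y(x)\ne\mathrm{guess}(\mathcal A(\Phi))$ by construction. Then (3) gives $\mathrm{cost}(\Phi,\mathcal A(\Phi))\ge2^n$.

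In case (a), $D$ runs in time $n^k$ for a constant $k$ independent of $\ell$. So $\ell=\lceil4k\log_2n\rceil$ is valid for large $n$, and (2) gives $\mathrm{opt}(\Phi)=n^{O(1)}$.

In case (b), $D$ runs in time $O(2^{n/40})$, so $U$ takes time $O(2^{3n/40})$. Hence $\ell=\lfloor n/8\rfloor$ is valid for large $n$. By (2), the ratio exceeds $2^{n/2}\ge2^{cN}$. ∎

### 5.3. Discussion of the Results

**Randomized and Learned Initializers.** By the reduction for Theorem 1(b), a bounded-error polynomial-time initializer with ratio $2^{cN}$ would give EXPTIME = BPP. A family of polynomial-size circuits with that ratio would give EXPTIME ⊆ P/poly. This includes polynomial-size neural networks of bounded precision, however they are trained.

**BMM.** With fixed priors, precision and number of epochs, BMM pre-processing is a deterministic polynomial-time initializer, so Theorem 2 applies to it. Our bounds are worst-case statements and are compatible with the benchmark gains reported by Duan et al. (2020).

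**Scope of the Model.** The proofs use exact activities, permanent and unminimized learned clauses, and bumping of all variables seen in conflict analysis. They do not cover floating-point activities, clause deletion, formula simplification, LRB branching, or polarity updates during search such as the BMM update.

## 6. Related Work

Initial scores and polarities have been computed from clause lengths (Jeroslow & Wang, 1990), by genetic programming (Kibria & Li, 2006), by BMM (Duan et al., 2020), and by graph neural networks (Wang et al., 2024; Eriksson et al., 2026). These methods are evaluated empirically. We know of no earlier complexity classification of the problem they address.

The closest hardness results concern optimal choices in proof search. Liberatore (2006) showed that choosing an optimal DPLL branching variable is $\Delta_2^p[\log n]$-hard. Our gadget Fail is essentially the one he uses to force branching on a set of variables, and our guards iterate his sum of formulas. Atserias & Müller (2020) proved that automating resolution is NP-hard, and Berkholz (2012) that resolution width is EXPTIME-complete. Those results concern which proofs exist. In our formulas a short proof is evident, and the hardness comes from the solver's dynamics.

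CDCL with nondeterministic decisions polynomially simulates resolution (Pipatsrisawat & Darwiche, 2011; see also Atserias et al., 2011). Vinyals (2020) showed that this fails for common heuristics, and the idea of steering a solver through the variables it bumps comes from his pitfall formulas. His bound covers more heuristics than ours, but concerns a random initial order. Theorem 1(c) holds for the best order and polarities. Mull et al. (2019) study static decision orders. Samar et al. (2026) trace a deterministic VSIDS solver exactly on the ordering principle, with a fixed initialization and decay at most $1/2$.

The idea that an algorithm's trajectory can be harder to predict than the problem it solves is due to work on the simplex method (Adler et al., 2014; Fearnley & Savani, 2015). The diagonal argument of Section 5.2 is that of the time hierarchy theorem (Hartmanis & Stearns, 1965).

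## 7. Conclusion

For idealized VSIDS solvers with phase saving and an early restart, the initialization problem is EXPTIME-complete. No deterministic polynomial-time method approximates it within $2^{cN}$, and even the best initialization can be exponentially worse than tree-like resolution. Both facts follow from the ability of a formula to program the solver and to reset its heuristics. It remains open whether the same holds for LRB or for solvers that never restart. It is also open whether the problem becomes PSPACE-complete when the solver is restricted to polynomial memory.

# Supplemental Material

## A. Proof of Theorem 3

**Lemma 2.** *Suppose that the auxiliary variables of $\mathrm{Fail}(G;Y)$ occur in no learned clause. Suppose also that, when the last literal of $G$ becomes true, $Y$ is assigned and the auxiliary variables are not. If a clause of the gadget is the conflict clause on that level, then conflict analysis passes through the clause $E$ consisting of $\neg G$ and the false literals of all variables in $Y$.*

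*Proof.* There are two cases. Either the long clause is falsified, and each $d_y$ has a short clause as its reason. Or the short clause for some $y$ is falsified, the long clause is the reason for $\neg d_y$, and the other auxiliary variables have short reasons.

All these clauses contain the negation of the last literal of $G$. That literal is on the current level and was assigned before every auxiliary variable. So the analysis first resolves away all auxiliary variables, which leaves $E$. ∎

For a tick $\tau<2^L-1$, let $j(\tau)$ be the position of its last digit 0. The Gray codes of $\tau$ and $\tau+1$ differ exactly at position $j(\tau)$. We use two kinds of clauses.

- $C_\tau$ is the clause on $b,b',z_1,\dots,z_{j(\tau)}$ that is falsified by $b=\beta$, $b'=1-\beta$ and the Gray code of $\tau$.
- $D_{s,\alpha}$ is the clause on $t_s$ and $A_s$ that is falsified by $t_s=T$ and $A_s=\alpha$.

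Let $M_0,M_1$ denote the current memory of $P_\beta$. We prove by induction that, until $P_\beta$ halts, the following hold at the start of each tick $\tau<2^L-1$.

- **(I1)** The control variables precede all others, in their original order.
- **(I2)** The learned clauses are the $C_\sigma$ with $\sigma<\tau$ and the $D_{s,\alpha}$ with $\alpha\in M_s$.
- **(I3)** If $\tau>0$, the solver has just learned $C_{\tau-1}$ and backjumped. The trail holds only $b,b',z_1,\dots,z_{j(\tau-1)-1}$. The saved phases of the control variables are their values at tick $\tau-1$.

These hold for $\tau=0$.

**Step 1: The Clock.** We claim that the solver assigns the control variables first, in order, with $b=\beta$ and $z$ equal to the Gray code of $\tau$. Moreover, $z_i$ is a decision exactly when $\tau_i=0$.

Every clause other than (F1) and the $C_\sigma$ has at least two literals among $z_L$ and the non-control variables. Such a clause cannot act before $z_L$ is assigned. By (I1), the first decision and (F1) assign $b$ and $b'$.

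For $\sigma<\tau$, the Gray code of $\tau$ satisfies $C_\sigma$, since $\sigma$ is the largest tick that begins with its first $j(\sigma)$ digits. Now suppose that exactly $z_1,\dots,z_{i-1}$ have been assigned, as claimed. Then $C_\sigma$ is unit precisely when $\sigma=\tau_1\dots\tau_{i-1}01\dots1$, and this $\sigma$ is below $\tau$ precisely when $\tau_i=1$. In that case $z_i$ is propagated to the claimed value.

If $\tau_i=0$, then $z_i$ is decided. Its saved phase is correct: either $\tau=0$, or the Gray codes of $\tau-1$ and $\tau$ differ only at a position where $\tau$ has digit 1.

The argument applies both to the trail in (I3) and to the empty trail after a restart. Let $\lambda$ be the level of $z_L$. The decision on that level is $z_{j(\tau)}$, and all lower levels contain only control literals.

**Step 2: Propagation.** Let $\Lambda$ consist of the control literals, the correct gate values, and the following:

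- at an idle tick, nothing more;
- at a priming tick of type $s$, the literal $t_s$;
- at a work tick, the literal $v$, the literals stating $A_0=\alpha_0$ and $A_1=\alpha_1$, and $\neg t_s$ for each $s\in\{0,1\}$ with $\alpha_s\in M_s$.

Each literal of $\Lambda$ follows by unit propagation. Call $\mathrm{Fail}(G;Y)$ *enabled* if $G\subseteq\Lambda$ and $\Lambda$ assigns $Y$. At an idle or priming tick, only the corresponding gadget of (F3) or (F4) is enabled. At a work tick, the enabled gadgets are the $\mathrm{Fail}(\{\mathit{work},\neg t_s\};X)$ with $\alpha_s\in M_s$.

Every clause outside the enabled gadgets is satisfied by $\Lambda$ or has two literals that $\Lambda$ leaves unassigned. This is immediate for (F1), (F2), the $C_\sigma$, and the clauses that set $t_s$, $A_s$ and $v$. The remaining cases are as follows.

- In a gadget that is not enabled, an unsatisfied short clause has an unassigned auxiliary variable and an unassigned variable from $G$ or $Y$. The long clause has at least two unassigned auxiliary variables.
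- At a work tick, $D_{s,\alpha}$ is satisfied, by an address literal or by $\neg t_s$. At other ticks its $q\ge2$ address literals are unassigned.
- For the last six clauses of (F6), $\Lambda$ never assigns $w$, never makes $v$ false, and assigns at most one of $v$ and $t_2$.

An enabled gadget cannot act before all of $G$ is true, and it then assigns only its own auxiliary variables. So, in any propagation order, the solver assigns only literals of $\Lambda$ and auxiliary variables of enabled gadgets. Only enabled gadgets can be falsified.

**Step 3: Some Gadget Is Enabled.** A conflict occurs on level $\lambda$ in a gadget with $Y=X$. By Lemma 2, the analysis reaches a clause containing every control variable, including the decision $z_{j(\tau)}$. It therefore continues until this decision is the only variable of level $\lambda$ left.

The lower levels contain only control literals, so the learned clause is $C_\tau$. All control variables are bumped, so (I1) persists by (O1). This establishes (I1)–(I3) for $\tau+1$. At a work tick the memory is unchanged, as the instruction requires.

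**Step 4: No Gadget Is Enabled.** This happens at the work tick of an instruction $(s,\alpha_0,\alpha_1)$ with $\alpha_0\notin M_0$ and $\alpha_1\notin M_1$. Propagation ends with trail $\Lambda$.

The last $2R+1$ conflicts came from $R$ idle ticks, the priming tick, and $R$ more idle ticks. Each bumped all control variables, and only the middle one bumped $t_s$. Any other variable they bumped is a gate or an auxiliary variable of (F3) or (F4).

By (1), every variable that they did not bump has activity at most $\delta^{2R+1}/(1-\delta)<\delta^R$. Likewise,

$$\delta^R\le\mathrm{act}(t_s)<2\delta^R,\qquad \mathrm{act}(x)\ge1+\delta+\dots+\delta^{2R}\quad(x\in X).\tag{4}$$

So the only unassigned variables that can precede $t_s$ are auxiliary variables of (F3) and (F4). Their clauses are satisfied, so deciding them propagates nothing. The solver then decides $t_s$, whose saved phase has been true since the priming tick.

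If $s\in\{0,1\}$, the only unsatisfied clauses containing $t_s$ negatively are those of $\mathrm{Fail}(\{t_s\};A_s)$. They yield a conflict. The clause $E$ of Lemma 2 is $D_{s,\alpha_s}$, and it has a single literal on the current level, so it is learned. If $s=2$, the conflict is in (F6), and the solver learns $\neg v\vee\neg t_2$.

This conflict bumps no control variable. However, every variable it bumps had activity below $2\delta^R$, and so now has activity below $1+2\delta^{R+1}$. By (1) and (4), the control variables still have more. Together with (O1), this preserves (I1).

The solver backjumps to level $\lambda$ and propagates $\neg t_s$. If it restarts, Steps 1 and 2 return it to the same tick, where $\neg t_s$ again follows by propagation on level $\lambda$.

If $s\in\{0,1\}$, we are now in Step 2 with $\alpha_s$ added to $M_s$, and Step 3 ends the tick. The instruction has been executed correctly.

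If $s=2$, the literals $v$ and $\neg t_2$ cause a conflict between the two clauses $\neg v\vee t_2\vee\pm w$. Resolving on $w$ and then on $t_2$ gives the unit $\neg v$. With $v\vee\pm w$, this unit yields a conflict at level 0, which ends the run.

**Counting.** Each instruction costs at most $(2R+1)+3$ conflicts, which gives the upper bound. If $P_\beta$ does not halt, each of the first $2^L-1\ge2^n$ ticks has a conflict. ∎

## B. Proof of Theorem 4

Let $V_j$ consist of $u_j$ and the variables of $F^j$. The *leaves of copy $j$* are $\kappa_j$ and the $(j,i)$-reset leaves. No other leaf mentions $V_j$.

An analyzed conflict *uses* a leaf if an original clause of that leaf is the conflict clause or is resolved with it. The solver *visits* $\kappa$ when the trail assigns all keys according to $\kappa$.

**Lemma 3.** *(a) Each conflict uses at most two leaves. (b) A leaf that has not been used satisfies a key literal of every learned clause.*

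*Proof.* (a) If an original clause is used, all keys are assigned. Unless the clause is the reason for a key, it belongs to the visited leaf. An original clause can be the reason only for the last key assigned, which accounts for at most one further leaf.

(b) Otherwise the unused leaf $\kappa$ extends to an assignment that falsifies some learned clause. This assignment satisfies the guards of all other leaves, and hence all their clauses. But the learned clause follows from those clauses. ∎

**Lemma 4.** *Suppose that at some moment the trail is empty, no leaf of copy $j$ has been used, and every key precedes every variable of $V_j$.*

*(a) The solver later visits $\kappa_j$. Until then, saved phases in $F^j$ can change only to false. Also until then, any conflict that uses a leaf of copy $j$ or bumps a variable of $V_j$ occurs at a $(j,i)$-reset leaf, for some $i$, and uses no other leaf of that copy. At this conflict all of $S_i^j$ is false, and the bumped variables in $V_j$ are exactly $S_i^j\cup\{u_j\}$.*

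*(b) From that visit on, the solver performs a complete run on $F^j$ from the current state of its variables, conflict for conflict. The last conflict of this run occurs on the level of the last key. The earlier ones learn clauses that contain $\mathrm{guard}(\kappa_j)$.*

*Proof.* (a) We maintain two invariants: no learned clause mentions $V_j$, and all keys precede $V_j$. Both hold at the given moment.

Under these invariants, no variable of $V_j$ is decided or propagated while a key is unassigned. Every clause of copy $j$ contains a variable of $V_j$, so no such clause is the reason for a key. These clauses therefore act only while their own leaf is visited.

At a $(j,i)$-reset leaf, propagation within $V_j$ can only set the variables of $S_i^j$ to false and then assign $u_j$. A conflict arises before the next decision. There are two cases.

- The conflict clause does not mention $V_j$. Then no reason in the analysis does, because clauses that mention $V_j$ are reasons only for variables of $V_j$.
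- The conflict clause is one of the two clauses containing $u_j$. Then the conflict bumps all keys and, within $V_j$, exactly $S_i^j\cup\{u_j\}$. The last key is on the current level and was assigned before these variables, so they are all resolved away.

In both cases the invariants persist, by (O1). All other assignments to $V_j$ are decisions, which leave saved phases unchanged.

Suppose that $\kappa_j$ is never visited. Then its clauses are never used, are never reasons at level 0, and do not give the final conflict. The solver would thus refute the remaining clauses. This is impossible, since $\kappa_j$ satisfies them.

(b) At the visit, $V_j$ is unassigned and $\kappa_j$ is unused. By Lemma 3(b), $\kappa_j$ satisfies every clause in the database except those of its own leaf, which reduce to $F^j$. So deciding a variable outside $F^j$ opens a level that contains nothing else.

Delete these levels, merge all levels up to that of the last key into level 0, and keep only the variables of $F^j$. Propagations, decisions, conflict analysis and bumping then follow the rules of a run on $F^j$. A conflict above the level of the last key learns $\mathrm{guard}(\kappa_j)\vee C$, where $C$ is the nonempty clause learned in that run. It bumps all keys, so they still precede $V_j$, and its backjump leaves them assigned.

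It remains to check restarts. After a restart, the keys have saved phases $\kappa_j$. While the assigned keys agree with $\kappa_j$, a clause satisfied by $\kappa_j$ cannot be falsified and can propagate only a literal of $\kappa_j$. Every other clause contains all keys and a variable of $V_j$, so it cannot act until all keys are assigned.

The solver therefore returns to $\kappa_j$ without a conflict. It then rederives the level-0 literals of the run on $F^j$, whose reasons are still present. This is a restart of that run. Finally, the level-0 conflict that ends the run on $F^j$ is a conflict on the level of the last key. ∎

**Proof of Theorem 4(a).** Set all activities to zero and all polarities to false. Put the keys first in the tie-breaking order, and order each copy so that it is ready with signature $\pi$.

Lemma 4 applies to every copy at the start. Before $\kappa_j$ is visited, the variables of $F^j$ are bumped only in the nested sets $S_i^j$. By (O1), the copy is still ready with signature $\pi$ at the visit. The $2J$ runs thus have at most $2J\,T^+(\pi)$ conflicts in total.

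To count the other conflicts, we maintain two invariants: every clause contains either only keys or all keys, and the keys precede all other variables. Under these invariants, the keys are assigned first, and their reasons contain only keys. A conflict that bumps a non-key variable bumps all keys, which preserves the second invariant.

Consider a conflict that occurs before any non-key decision. If the conflict clause contains only keys, so does the learned clause. Otherwise the conflict clause contains the last key. All non-key literals follow that key on the same level, so they are resolved away, and again the learned clause contains only keys.

Outside the $2J$ runs, every conflict is of this kind. Indeed, reset leaves, empty-clause leaves and finished run leaves are all refuted by propagation. With Lemma 4(b), this also preserves the first invariant. There are at most $3^m=O(p^2)$ clauses on the keys, and each is learned at most once. ∎

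**Proof of Theorem 4(b).** Let $k$ be the key that comes first under $I$. Let $H$ be the set of leaves in which $k$ has its initial polarity. Then $H$ contains exactly one member of each complementary pair. Our list consists of the signatures that $I$ induces on the $J$ copies with $\kappa_j\notin H$.

*All of $H$ is used before $k$ is first propagated.* Until $k$ is propagated, it is never resolved on, so every clause contains it. It is therefore bumped at every conflict, and by (O1) it precedes all other keys. It is assigned only by decisions, always to its initial polarity. Hence all leaves used or visited so far lie in $H$.

During this period nothing else can be propagated while $k$ is unassigned, so level 0 is empty. The run must end with a conflict at level 0, so $k$ is eventually propagated.

Just before this happens, the trail contains no propagated literal and no key. The reason for $k$ therefore contains no other key, and since $m\ge2$ it is a learned clause. By Lemma 3(b), all $2^{m-1}$ leaves that falsify its literal on $k$ have been used. Used leaves lie in $H$, so all of $H$ has been used.

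*Few copies are affected before the restart.* Since $|H|>2r$, Lemma 3(a) shows that more than $r$ conflicts precede the first propagation of $k$. Consider a restart between conflicts $1$ and $r+1$. It leaves the trail empty.

Call a copy *spoiled* if one of its leaves has been used by then. By Lemma 3(a), at most $2r$ copies are spoiled. So at least $2r+1$ of the listed copies are not. Fix such a copy $j$, and let $\pi$ be its listed signature.

At the restart, no variable of $V_j$ has ever been bumped. The first conflict had an original conflict clause, so it bumped every key. By (O2), all keys precede $V_j$, and Lemma 4 applies.

*The copy is ready when it is reached.* For each $i$, the set $H$ contains a $(j,i)$-reset leaf. That leaf is used after the restart and before $k$ is first propagated, and therefore before $\kappa_j$ is visited.

By Lemma 4(a), every conflict up to the visit bumps, among the variables of $F^j$, either nothing or exactly one of the sets $S_i^j$. Each of these sets occurs at least once. By (O2), each $S_i^j$ then precedes the rest of $F^j$.

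Variables in the same block have always been bumped together, so the signature is still $\pi$. The conflict for $i=p$ made the saved phases of $S_p^j$ false, and they have stayed false. The copy is thus ready with signature $\pi$, and Lemma 4(b) gives $\mathrm{cost}(\Phi,I)\ge T^-(\pi)$. ∎
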